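# A Loop-Based Feedback Linearization for Cars with Steering Stops and Its Gap to Optimal Causal Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input-output feedback linearization turns a kinematic car into a planar single integrator, and a worst-case disc of inputs then makes predictive control convex. This paper asks how much of the car's ability is lost in this way when its speed, steering rate and steering angle are all bounded. A smooth nonsingular memoryless output cannot enforce the steering stop on any disc. We therefore let the output point move around a closed loop, which takes one controller state and enforces all three bounds. Loops are then compared with arbitrary causal controllers that keep the rear axle within a distance $\varepsilon$ of the integrator. If $\varepsilon$ is less than half the minimum turning radius, the two classes have the same supremal disc radius under elliptic input constraints. Under box constraints they differ by at most an explicit factor, which is below $\sqrt2$, and below $1.006$ for a Quanser QCar with $\varepsilon=10$ cm. For $\varepsilon$ below the minimum turning radius, the optimal radius is found in closed form in the limits of a fast drive and of fast steering. For small $\varepsilon$ it is asymptotic, uniformly in the input bounds, to the reciprocal of a weighted Cheeger constant.

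## I. INTRODUCTION

Model Predictive Control (MPC) of a car is much cheaper with a linear prediction model and fixed convex constraints. Feedback Linearization (FL) supplies the model, since a suitable point ahead of the front axle behaves as a single integrator [1], [2]. The transformed input constraints, however, depend on the state. Tiriolo and Lucia [3] showed that they form a moving parallelogram, found a disc contained in all its positions, and built a real-time MPC on that disc.

This construction involves three restrictions: the controller must be linearizing, the output is fixed in advance, and the disc must fit the worst state. In addition, the mechanical steering stop is imposed in [3] on the reference and not on the closed loop. It is natural to ask for the largest disc that a linearization can offer when the stop is enforced, and whether a different kind of controller could offer more.

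Bounded-error tracking of arbitrary references is known to be possible. The transverse function approach of Morin and Samson [4], [5] achieves it, for cars as well, by adding periodic controller states. The largest reference speed compatible with given error and input bounds is instead the value of a differential game. FaSTrack [6] treats such games by numerical reachability. Bohn, Hess and Hohmann [7] adapt the reference speed to a prescribed error by constructing barriers, and carry this out for a constant-speed car with a directly controlled yaw rate. Ruiz [8] solves a related field-of-view game for a reversible car whose steering is instantaneous.

To the best of our knowledge, the optimal speed has not been characterized for a reversible car with bounds on both steering angle and steering rate. We also know of no result showing that a linearizing controller can reach the value of such a game.

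### A. Paper's Contribution and Organization

The contributions are the following.

- We replace the output of [3] by an *output loop*, a one-phase output version of a transverse function. It gives an exact single integrator whose input disc enforces all three bounds (Lemma 1).
- We prove that loops lose nothing against arbitrary causal controllers under elliptic input constraints, and at most an explicit factor under the box constraints of [3] (Theorem 1). The result needs the offset set to stay away from the car's centers of rotation. Offsets below half the minimum turning radius always qualify.
- For offsets below the minimum turning radius, we give two closed-form bounds on every causal controller. Each is exact in the limit where the other actuator is fast (Theorem 2). For small offsets we determine the optimum asymptotically, uniformly in the input bounds (Theorem 3).

Section II states the problem and Section III solves it. Section IV evaluates the formulas for the vehicle of [3], and Section V concludes.

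## II. PRELIMINARIES AND PROBLEM FORMULATION

The Euclidean norm is $\|\cdot\|$. The planar rotation by $\theta$ is $R_\theta$, and $J=R_{\pi/2}$, $e_1=(1,0)$. A convex body is a compact convex set with nonempty interior. Primes denote derivatives with respect to a phase $\alpha$.

**Definition 1.** A *causal controller* is a map $w(\cdot)\mapsto u(\cdot)$ between measurable signals such that, for every $t$, inputs that agree almost everywhere on $[0,t]$ give outputs that agree almost everywhere on $[0,t]$.

This allows any amount of memory and the use of the current value of $w$. It excludes preview.

### A. Car-like vehicle modeling

The state $q=(x,y,\theta,\varphi)$ consists of the rear-axle midpoint, the heading and the steering angle. With wheelbase $l$ and input $u=(v,\omega)$,

$$\dot x=v\cos\theta,\quad \dot y=v\sin\theta,\quad \dot\theta=v\kappa(\varphi),\quad \dot\varphi=\omega,\qquad \kappa(\varphi)=\frac{\tan\varphi}{l}.\tag{1}$$

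The steering stop is $|\varphi|\le\bar\varphi$, where $0<\bar\varphi<\pi/2$. We write $\kappa_\varphi=1/(l\cos^2\varphi)$ and $\bar\kappa=\kappa(\bar\varphi)$, so that $1/\bar\kappa$ is the minimum turning radius. The input set is $\mathcal U=\{u:\|u\|_{\mathcal U}\le1\}$, where

$$\|u\|_{\mathcal U}=\max\Big(\frac{|v|}{\bar v},\frac{|\omega|}{\bar\omega}\Big)\ \ \text{(box)}\qquad\text{or}\qquad\|u\|_{\mathcal U}=\sqrt{\frac{v^2}{\bar v^2}+\frac{\omega^2}{\bar\omega^2}}\ \ \text{(elliptic)}.$$

Statements apply to both cases unless one is named.

Let $\dot z=w$ be a planar single integrator. Its offset in the body frame is $p=(a,b)=R_\theta^T(z-(x,y))$. With $\xi=(p,\varphi)$ and $\hat w=R_\theta^Tw$,

$$\dot p=\hat w-vX(\xi),\qquad \dot\varphi=\omega,\qquad X=e_1+\kappa Jp=(1-\kappa b,\ \kappa a).\tag{2}$$

The vector $X$ vanishes only when $p$ is the center of rotation $(0,1/\kappa)$.

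### B. Problem's statement

Fix a convex body $\Omega\subset\mathbb R^2$ of allowed offsets, and set $\mathcal K=\Omega\times[-\bar\varphi,\bar\varphi]$.

**Definition 2.** A speed $r\ge0$ is *trackable* if there are an initial condition and a causal controller such that every measurable $w$ with $\|w(t)\|\le r$ gives $u(t)\in\mathcal U$ almost everywhere and $\xi(t)\in\mathcal K$ for all $t\ge0$. The supremum of the trackable speeds is $r^\star$.

**Assumption 1.** $\Omega$ contains no admissible center of rotation. Equivalently, $V_0:=\bar v\min_{\mathcal K}\|X\|>0$.

The main example is the disc

$$\Omega=\{\|p\|\le\varepsilon\},\qquad \sigma:=\bar\kappa\varepsilon\in(0,1).\tag{3}$$

There, $1-\sigma\le\|X\|\le1+\sigma$ and $V_0=\bar v(1-\sigma)$.

**Problem 1.** Find a feedback linearization of (1) for which the single constraint $\|w\|\le\hat r$ guarantees $u\in\mathcal U$ and $\xi\in\mathcal K$. Determine how close $\hat r$ can be to $r^\star$, and evaluate $r^\star$.

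## III. PROPOSED SOLUTION

We first introduce output loops and compute their input discs. We then show that the absence of a loop of a given radius yields an input $w$ that defeats every causal controller. Finally, we evaluate the optimal radius.

### A. Memoryless Outputs

**Proposition 1.** *Let $z=z(q)$ be a smooth output with $\dot z=M(q)u$, where $M$ is invertible on a neighborhood of $\{|\varphi|\le\bar\varphi\}$. For every $r>0$ and every admissible initial state, some input with $\|w\|\le r$ violates the steering stop under $u=M^{-1}(q)w$.*

*Proof.* Consider the compact segment on which $x,y,\theta$ keep their initial values and $\varphi$ increases to slightly above $\bar\varphi$. On it, $w=M(q)(0,\delta)^T$ has norm at most $r$ for small $\delta>0$. This input gives $u=(0,\delta)$, so the state traverses the segment. ∎

### B. Output Loops and Input Constraint Characterization

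The output of [3] corresponds to the arc

$$p=(l+\Delta\cos\varphi,\ \Delta\sin\varphi),\qquad|\varphi|\le\bar\varphi,\tag{4}$$

in $\xi$-space. The input in Proposition 1 pushes $\xi$ off one end of this arc. We use a closed curve instead. The idea of treating the rate of a periodic phase as a control comes from [4].

**Definition 3.** An *output loop* is a smooth periodic map $\gamma(\alpha)=(p(\alpha),\phi(\alpha))\in\mathcal K$ such that $D:=\det[X(\gamma),p']>0$ for all $\alpha$.

The associated output and control law are

$$z=(x,y)+R_\theta\,p(\alpha),\qquad v=\frac{\det[\hat w,p']}{D},\quad \dot\alpha=\frac{\det[X(\gamma),\hat w]}{D},\quad \omega=\phi'\dot\alpha.\tag{5}$$

Wherever $X\ne0$, let $E_1=X/\|X\|$ and $E_2=JE_1$. Subscripts $1,2,3$ on a vector based at $\xi$ denote its components along $E_1$, $E_2$ and the $\varphi$-axis. For $\tau\in\mathbb R^3$ with $\tau_2>0$, put $m=\tau_1/\tau_2$ and $n=\tau_3/\tau_2$, and define

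$$\frac1{r_{\rm loc}(\xi,\tau)}=\max_{\|\hat w\|\le1}\Big\|\Big(\frac{\hat w_1-m\hat w_2}{\|X\|},\ n\hat w_2\Big)\Big\|_{\mathcal U}.\tag{6}$$

**Lemma 1.** *Let $\gamma$ be an output loop and let $\varphi(0)=\phi(\alpha(0))$. For every bounded measurable $w$, the law (5) gives $\dot z=w$ and $\xi(t)=\gamma(\alpha(t))\in\mathcal K$ for all $t\ge0$. The values of $w$ that give $u\in\mathcal U$ for all $(\theta,\alpha)$ form the disc of radius*

$$\hat r(\gamma)=\min_\alpha r_{\rm loc}(\gamma,\gamma')>0.$$

*In the box case, with division by zero read as $+\infty$,*

$$\hat r(\gamma)=\min_\alpha\min\Big(\frac{\bar vD}{\|p'\|},\ \frac{\bar\omega D}{\|X\|\,|\phi'|}\Big).\tag{7}$$

*Proof.* The closed loop is smooth and periodic in $(\theta,\alpha)$ on the invariant set $\varphi=\phi(\alpha)$, so solutions are global. Differentiation gives $\dot z=R_\theta(vX+\dot\alpha p')$, which equals $w$ by Cramer's rule.

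For $\tau=\gamma'$ we have $D=\|X\|\tau_2$, and $u$ is the vector inside the norm in (6). As $\theta$ varies, $\hat w$ covers the circle of radius $\|w\|$. This gives the disc. Maximizing $|v|$ and $|\omega|$ separately gives (7). ∎

On the arc (4), $D=\Delta/\cos\varphi$, and the two terms in (7) become

$$\frac{\bar v}{\cos\varphi},\qquad\frac{\Delta l\bar\omega}{\sqrt{l^2+\Delta^2\sin^2\varphi}}.\tag{8}$$

These are the two radii found in the proof of [3, Lemma 2].

Define

$$r_{\rm FL}=\sup_\gamma\hat r(\gamma),$$

with $\sup\emptyset=0$. The law (5) is causal, so $r_{\rm FL}\le r^\star$.

Two properties of (6) will be needed. First, its right-hand side is continuous, and convex in $(m,n)$. Hence

$$\mathcal C_r(\xi)=\{\tau:\tau_2>0,\ r_{\rm loc}(\xi,\tau)>r\}$$

is a convex cone, and the condition $\tau\in\mathcal C_r(\xi)$ is open in $(\xi,\tau)$.

Second, let $V=\bar v\|X\|$ and $0<r<V$, and put

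$$\bar m=\sqrt{V^2/r^2-1},\qquad\bar n=\bar\omega/r.$$

Then $r_{\rm loc}\ge r$ is equivalent to

$$|m|\le\bar m,\ \ |n|\le\bar n\ \ \text{(box)},\qquad\quad \frac{m^2}{\bar m^2}+\frac{n^2}{\bar n^2}\le1\ \ \text{(elliptic)}.\tag{9}$$

The box case is immediate. In the elliptic case, (6) is the spectral norm of the matrix with columns $e_1/V$ and $c=(-m/V,\,n/\bar\omega)$. This norm is at most $1/r$ exactly when $cc^T\preceq\operatorname{diag}(r^{-2}-V^{-2},\,r^{-2})$, which is (9).

We write $\mathcal F_r(\xi)$ for the compact set of vectors with $\tau_2=1$ that satisfy (9).

### C. Comparison with Arbitrary Causal Controllers

**Lemma 2.** *Let $T$ be smooth near $\mathcal K$ and let $c>0$. Suppose that for each $\xi\in\mathcal K$ there is $\hat w(\xi)$, of norm at most $r$, such that*

$$\nabla T(\xi)\cdot(\hat w(\xi)-vX(\xi),\ \omega)\ge c\qquad\text{for all }u\in\mathcal U.$$

*Then $r^\star\le r$.*

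*Proof.* Suppose that some causal controller tracks the speed $r$. Fix $h>0$ and define recursively

$$w(t)=R_{\theta(kh)}\,\hat w(\xi(kh)),\qquad kh\le t<(k+1)h.\tag{10}$$

This is well defined because, by causality, the state at time $kh$ depends only on earlier values of $w$.

The resulting trajectory stays in $\mathcal K$, and $\dot\xi$ and $\dot\theta$ are bounded independently of $h$. Thus $\dot T\ge c-Ch$ almost everywhere, with $C$ independent of $h$. For small $h$ this contradicts the boundedness of $T$ on $\mathcal K$. So neither $r$ nor any larger speed is trackable. ∎

The next lemma produces $T$ from the nonexistence of loops. The underlying principle is that a cone field with no closed curves, even after a slight widening, has a time function. It originates in general relativity with Hawking [9]; see also [10]–[12]. We prove the version needed here, in which closed curves must respect the boundary of $\mathcal K$.

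**Lemma 3.** *Let Assumption 1 hold and let $r_{\rm FL}<r<V_0$. There is a smooth $T:\mathbb R^3\to\mathbb R$ such that $\nabla T(\xi)\cdot\tau\ge1$ for all $\xi\in\mathcal K$ and $\tau\in\mathcal F_r(\xi)$.*

*Proof.* Write $\mathcal C=\mathcal C_{r_{\rm FL}}$. No smooth periodic curve in $\mathcal K$ satisfies $\gamma'\in\mathcal C(\gamma)$ everywhere, since it would be an output loop with $\hat r(\gamma)>r_{\rm FL}$.

The pairs $(\xi,\tau)$ with $\xi\in\mathcal K$ and $\tau\in\mathcal F_r(\xi)$ form a compact set on which $\tau\in\mathcal C(\xi)$. So there is $\delta>0$ such that, for every such pair,

$$\|\zeta-\xi\|\le\delta,\quad\|\nu-\tau\|\le\delta\quad\Longrightarrow\quad\nu\in\mathcal C(\zeta).\tag{11}$$

Let $\Lambda$ be a homothety centered at an interior point of $\mathcal K$. Take its ratio in $(0,1)$ so close to $1$ that it moves each point within distance $\delta$ of $\mathcal K$ by at most $\delta/4$. By convexity, $\Lambda(\mathcal K)\subset\operatorname{int}\mathcal K$. Choose $\eta\in(0,\delta/4]$ such that $\Lambda$ maps the $2\eta$-neighborhood of $\mathcal K$ into $\mathcal K$.

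A *chain* is a continuous path $\psi:[0,L]\to\mathbb R^3$ made of finitely many affine pieces with the following property. For each closed piece there is $\xi\in\mathcal K$ such that the piece lies in the open ball $B(\xi,\eta)$ and has velocity in $\mathcal F_r(\xi)$.

*(I) The durations $L$ of chains are bounded.* All chains lie in one bounded set. If their durations were unbounded, the pigeonhole principle would give a chain and integers $i<j$ with $\|\psi(j)-\psi(i)\|\le\eta$. Then

$$\tilde\psi(t)=\Lambda\Big(\psi(t)-\frac{t-i}{j-i}\big(\psi(j)-\psi(i)\big)\Big),\qquad i\le t\le j,$$

is a closed polygon in $\mathcal K$.

On a piece associated with $\xi$, we have $\|\tilde\psi(t)-\xi\|\le2\eta+\delta/4\le3\delta/4$. Its velocity is a positive multiple of a vector within $\eta$ of $\mathcal F_r(\xi)$. By (11), this velocity belongs to $\mathcal C(\zeta)$ for every $\zeta$ within $\delta/4$ of $\tilde\psi(t)$.

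Extend $\tilde\psi$ periodically and convolve it with a sufficiently narrow nonnegative mollifier. The result $\gamma$ lies in $\mathcal K$ by convexity. Each $\gamma'(\alpha)$ is a convex combination of vectors in $\mathcal C(\gamma(\alpha))$, so it lies in that cone. Such a curve was excluded above.

*(II) Construction of $T$.* Let $T_0(\zeta)$ be the supremum of the durations of chains ending at $\zeta$, or $0$ if there are none. It is bounded by (I). It is lower semicontinuous, hence measurable, because a small translate of a chain is a chain.

Let $\xi\in\mathcal K$, $\tau\in\mathcal F_r(\xi)$, $\|\zeta\|\le\eta/2$ and $0<t<\eta/(2\|\tau\|)$. Appending one piece shows that

$$T_0(\xi+\zeta+t\tau)\ge T_0(\xi+\zeta)+t.$$

Let $T$ be the convolution of $T_0$ with a nonnegative mollifier supported in $B(0,\eta/2)$. Then $T(\xi+t\tau)\ge T(\xi)+t$. Divide by $t$ and let $t\to0$. ∎

**Theorem 1.** *Let Assumption 1 hold and suppose that $r_{\rm FL}<V_0$.*

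*(i) Under elliptic input constraints, $r^\star=r_{\rm FL}$.*

*(ii) Under box input constraints,*

$$r_{\rm FL}\le r^\star\le\frac{r_{\rm FL}}{\cos(\beta/2)},\qquad\beta=\arcsin\frac{r_{\rm FL}}{V_0}.\tag{12}$$

*Proof.* Fix $r\in(r_{\rm FL},V_0)$. Take $T$ from Lemma 3 and write $g=\nabla T$. Then

$$g_2+mg_1+ng_3\ge1\qquad\text{for all }(m,n)\text{ satisfying (9)}.\tag{13}$$

In particular $g_2\ge1$. For a speed $\tilde r$, choose $\hat w(\xi)$ of norm $\tilde r$ in the direction of $g_1E_1+g_2E_2$. The quantity in Lemma 2 equals

$$\tilde r\sqrt{g_1^2+g_2^2}-v\|X\|g_1+\omega g_3.\tag{14}$$

By compactness, $r^\star\le\tilde r$ follows once (14) is positive on $\mathcal K\times\mathcal U$.

(i) Here (13) gives $g_2^2>\bar m^2g_1^2+\bar n^2g_3^2$, that is,

$$r^2(g_1^2+g_2^2)>V^2g_1^2+\bar\omega^2g_3^2.$$

By the Cauchy–Schwarz inequality, (14) is positive for $\tilde r=r$.

(ii) Here (13) gives $g_2>\bar m|g_1|+\bar n|g_3|$. With $\beta_r=\arcsin(r/V_0)$,

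$$\frac Vr-\bar m=\tan\Big(\frac12\arcsin\frac rV\Big)\le\tan\frac{\beta_r}2.$$

Therefore

$$V|g_1|+\bar\omega|g_3|<r\Big(g_2+|g_1|\tan\frac{\beta_r}{2}\Big)\le\frac{r}{\cos(\beta_r/2)}\sqrt{g_1^2+g_2^2}.$$

So (14) is positive for $\tilde r=r/\cos(\beta_r/2)$.

In both cases, let $r$ decrease to $r_{\rm FL}$. ∎

**Remark 1.** A general controller may use the whole three-dimensional set $\mathcal K$ and unlimited memory. Theorem 1(i) says that, under its hypotheses, every speed below $r^\star$ can also be tracked on a single closed curve, by a smooth law that is linear in $w$. In the box case the factor in (12) is below $\sqrt2$, and is approximately $1+r_{\rm FL}^2/(8V_0^2)$ when $r_{\rm FL}/V_0$ is small.

### D. The Optimal Radius

In this subsection $\Omega$ is the disc (3). Put $s=\|p\|^2/2$ and $H=b-\kappa s$. Direct computation shows that $\|X\|^2=1-2\kappa H$ and that, along any curve,

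$$\det[X,\dot p]=\dot b-\kappa\dot s=\dot H+s\dot\kappa.\tag{15}$$

**Theorem 2.** *For the disc (3), $r^\star\le\min(r_v,r_\omega)$, where*

$$r_v=\bar v\sigma,\qquad r_\omega=\frac{l\bar\omega}{2\sin^2\bar\varphi}\Big(1-\sqrt{1-\sigma^2}\Big).\tag{16}$$

*With the other parameters fixed, both $r_{\rm FL}$ and $r^\star$ tend to $r_\omega$ as $\bar v\to\infty$, and to $r_v$ as $\bar\omega\to\infty$.*

In particular, $\sigma<1/2$ implies $r_{\rm FL}\le\bar v\sigma<V_0$. Theorem 1 thus applies to every offset below half the minimum turning radius.

*Proof.* *(I) Upper bounds.* For $\hat w=(0,r)$, equation (2) gives $\dot b=r-v\kappa a\ge r-r_v$. Lemma 2 with $T=b$ yields $r^\star\le r_v$.

Next let $d=2H/(1+\|X\|)$. This function is smooth near $\mathcal K$, and it is the signed distance from $z$ to the current turning circle. It satisfies $\|X\|=1-\kappa d$ and $H=d-\kappa d^2/2$. Substitution in (15) gives

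$$E_2\cdot\dot p=\dot d+G\dot\varphi,\qquad G=\kappa_\varphi\,\frac{s-d^2/2}{\|X\|}.\tag{17}$$

Let $\chi$ be the polar angle of $X$. By (2),

$$\kappa^2\|p\|^2=\|X-e_1\|^2=1+\|X\|^2-2\|X\|\cos\chi.\tag{18}$$

For $\varphi\ne0$ it follows that

$$G=G(\chi,\varphi)=\frac{\kappa_\varphi(1-\cos\chi)}{\kappa^2}=\frac{l(1-\cos\chi)}{\sin^2\varphi}.$$

Since $\|X-e_1\|\le|\kappa|\varepsilon<1$, we have $\cos\chi\ge\sqrt{1-\kappa^2\varepsilon^2}$. Hence

$$0\le G\le\frac{\kappa_\varphi\,\varepsilon^2}{1+\sqrt{1-\kappa^2\varepsilon^2}}\le\bar G:=\frac{2r_\omega}{\bar\omega}.$$

The last step holds because the fraction increases with $|\varphi|$. The bounds extend to $\varphi=0$ by continuity.

Take $T=d+\bar G\varphi/2$ and $\hat w=rE_2$. By (17),

$$\dot T=r+(\bar G/2-G)\,\omega\ge r-r_\omega.$$

Lemma 2 gives $r^\star\le r_\omega$.

*(II) Fast drive.* Fix $0<r<r_\omega$. For $\varphi>0$, use $(d,\chi,\varphi)$ as coordinates. Let $\chi_0=\arcsin\sigma$ and $d_0=(1-\cos\chi_0)/\bar\kappa$. By (18), the points $(d_0,\chi,\bar\varphi)$ with $0\le\chi<\chi_0$ have $\|p\|<\varepsilon$. Also $G(0,\bar\varphi)=0$ and $G(\chi_0,\bar\varphi)=\bar G$.

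Choose a smooth $2\pi$-periodic $\chi(\alpha)\in[0,\chi_0)$ close in $L^1$ to the function that equals $\chi_0$ where $\cos\alpha>0$ and $0$ elsewhere. Then

$$c_0:=\frac14\int_0^{2\pi}G(\chi(\alpha),\bar\varphi)\cos\alpha\,d\alpha$$

is close to $\bar G/2$, so we may assume $c_0>r/\bar\omega$. For $\delta>0$ set

$$\phi=\bar\varphi-\delta(1-\sin\alpha),\qquad d'=c_\delta\,\delta\sqrt{\cos^2\alpha+\delta}-G(\chi,\phi)\,\phi',\qquad d(0)=d_0,$$

where the constant $c_\delta$ makes $d$ periodic. As $\delta\to0$, we have $c_\delta\to c_0$ and $d\to d_0$ uniformly.

Fix $\delta$ so small that the curve lies in $\mathcal K$ and $c_\delta>r/\bar\omega$. By (17), its tangent has

$$\tau_2=c_\delta\delta\sqrt{\cos^2\alpha+\delta}>0,\qquad |n|\le1/c_\delta<\bar n.$$

The curve does not depend on $\bar v$, whereas $\bar m\to\infty$ uniformly as $\bar v\to\infty$. So (9) holds along it for large $\bar v$, and then $r_{\rm FL}\ge r$.

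*(III) Fast steering.* Let $f$ be smooth and periodic, with $|f|\le1$, mean zero and mean square $\mu>0$. Define a periodic curve by

$$\kappa(\phi)=\bar\kappa f,\qquad s'=-\delta f,\qquad b'=\delta\bar\kappa(\mu-f^2),\qquad a=\sqrt{2s-b^2},\tag{19}$$

starting from $p(0)=(a_0,0)$ with $0<a_0<\varepsilon$. It lies in $\mathcal K$ for small $\delta>0$, and (15) gives $D=\delta\bar\kappa\mu$. As $\delta\to0$,

$$\frac{\|p'\|^2}{D^2}\to\frac1{\mu^2}\Big(\frac{f^2}{\bar\kappa^2a_0^2}+(\mu-f^2)^2\Big)\quad\text{uniformly}.$$

We may take $a_0$ close to $\varepsilon$, and $\mu$ close to $1$ by using a smoothed square wave. Moreover, $f^2/\sigma^2+(1-f^2)^2\le1/\sigma^2$. So for each $r<r_v$ there is a loop with $\max_\alpha r\|p'\|/D<\bar v$.

On this loop, $\|w\|\le r$ keeps $|v|$ uniformly below $\bar v$ and bounds $|\omega|$ independently of $\bar\omega$. Hence $r_{\rm FL}\ge r$ for large $\bar\omega$. ∎

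When both input bounds matter, the optimum is governed by a planar isoperimetric problem. Let $Q=[0,\varepsilon]\times[-\bar\varphi,\bar\varphi]$, with coordinates $(\rho,\varphi)$. Measure the length of a curve in $Q$ by $\int\|(\dot\rho,\dot\varphi)\|_{\mathcal U}\,dt$, and define

$$\Gamma=\sup_{S}\ \frac{\iint_S\rho\,\kappa_\varphi\,d\rho\,d\varphi}{\operatorname{length}(\partial S)},$$

where $S$ ranges over the convex bodies in $Q$. Thus $1/\Gamma$ is a weighted Cheeger constant of $Q$. Ratios of this type are used to rate periodic gaits in [13]. Here the ratio also bounds every causal controller.

**Theorem 3.** *For the disc (3) and all $\bar v,\bar\omega>0$,*

$$\frac{1-\sigma^2}{1+4\sigma}\,\Gamma\ \le\ r_{\rm FL}\ \le\ r^\star\ \le\ \frac{1+\sigma}{1-\sigma}\,\Gamma.$$

*Proof.* *(I) Upper bound.* Every closed Lipschitz curve in $Q$ satisfies

$$\Big|\oint\tfrac12\rho^2\,d\kappa\Big|\le\Gamma\cdot\text{length}.\tag{20}$$

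For a simple polygon this follows from Green's theorem, because its convex hull has no less weighted area and no greater perimeter. A closed polygon in general position splits into simple ones. The general case follows by approximation in $W^{1,1}$.

Let $r$ be trackable, so that $r\le\sigma\bar v$ by Theorem 2. Apply the input (10) with $\hat w(\xi)=(0,r)$. By (2) and (15),

$$\dot H+s\dot\kappa\ge r(1-\sigma)-Ch,$$

with $C$ independent of $h$. The distance $\rho=\|p\|=\|z-(x,y)\|$ satisfies $|\dot\rho|\le|v|+r$. So on $[0,t]$ the path $(\rho,\varphi)$ lies in $Q$ and has length at most $(1+\sigma)t$.

Close this path with a segment and apply (20). Since $H$ is bounded,

$$\big(r(1-\sigma)-Ch\big)t\le(1+\sigma)\Gamma t+O(1).$$

Divide by $t$, let $t\to\infty$, and then let $h\to0$.

*(II) Lower bound.* By approximation from inside, it suffices to consider bodies $S$ with smooth boundary. Parametrize $\partial S$ counterclockwise by a smooth map $(\rho,\phi)(\alpha)$ with $\|(\rho',\phi')\|_{\mathcal U}\le1$. Its period $L$ can be taken arbitrarily close to the length of $\partial S$. Put

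$$c=\frac1L\iint_S\rho\,\kappa_\varphi\,d\rho\,d\varphi=-\frac1L\int_0^L\kappa\rho\rho'\,d\alpha.$$

Then $0<c\le\sigma\bar v$, and $c$ can be made arbitrarily close to $\Gamma$. Define

$$2s=(1-\sigma^2)\rho^2+\sigma^2\varepsilon^2\le\varepsilon^2,\qquad b'=\kappa s'+(1-\sigma^2)c.$$

The function $b$ is periodic by the choice of $c$. Since $S$ is convex, $\rho$ rises once and falls once per period, so $\int_0^L|\kappa s'|\,d\alpha\le\sigma\varepsilon$. This bounds the negative variation of $b$, and hence its oscillation. Choose the constant of integration so that $|b|\le\sigma\varepsilon/2$.

Set $a=\sqrt{2s-b^2}$. Then $a^2\ge(1-\sigma^2)\rho^2+\tfrac34\sigma^2\varepsilon^2>0$. By (15), we have an output loop with $D=(1-\sigma^2)c$. Its derivative is

$$p'=\frac{s'}{a}\,e_1+b'\Big(-\frac ba,\ 1\Big),\tag{21}$$

where $|s'|/a\le|\rho'|$, $|b|/a\le1/\sqrt3$ and $|b'|\le2\sigma\bar v$. Therefore $\|p'\|\le|\rho'|+3\sigma\bar v$.

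For $\|w\|\le1$, the law (5) now gives

$$D|v|\le|\rho'|+3\sigma\bar v,\qquad D|\omega|\le(1+\sigma)|\phi'|.$$

So $D\|u\|_{\mathcal U}\le1+4\sigma$, and $\hat r(\gamma)\ge(1-\sigma^2)c/(1+4\sigma)$. ∎

**Corollary 1.** *For a fixed vehicle and the disc (3), as $\varepsilon\to0$,*

$$r_{\rm FL}\sim r^\star\sim\frac{\bar\omega\,\varepsilon^2}{4l\cos^2\bar\varphi}.$$

*Proof.* The upper bound $r_\omega$ has this asymptotic form. For the lower bound, apply Theorem 3 and take $S=[0,\varepsilon]\times[\bar\varphi-\delta,\bar\varphi]$ with $\delta=\bar\varphi\sqrt\sigma$. This gives

$$\Gamma\ge\frac{\varepsilon^2\big(\bar\kappa-\kappa(\bar\varphi-\delta)\big)}{4(\varepsilon/\bar v+\delta/\bar\omega)}\sim\frac{\bar\omega\,\varepsilon^2}{4l\cos^2\bar\varphi}.\qquad∎$$

Equivalently, the least offset that causal controllers can guarantee against speed $r$ is asymptotic to $2\cos\bar\varphi\sqrt{lr/\bar\omega}$ as $r\to0$. The leading term does not depend on the top speed $\bar v$.

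### E. Feedback Linearized Model Predictive Control

A loop can replace the output of [3] without changing the class of the online optimization.

**Algorithm 1: Loop-based FL-MPC**

*Offline:*

1. Choose an output loop $\gamma$ and compute $\hat r(\gamma)$.
2. Choose $\alpha(0)$ with $\phi(\alpha(0))=\varphi(0)$, first turning the wheels at rest if necessary.

*Online, with sampling time $T_s$:*

1. Compute $z(k)$ from (5).
2. Solve an MPC problem for $z(k+1)=z(k)+T_sw(k)$. Restrict every input, including the first, to the disc of radius $\hat r(\gamma)$ or to an inscribed polygon.
3. Hold $w(k)$ over the sampling interval while evaluating (5) continuously.

By Lemma 1, the prediction model is exact. The bounds on speed, steering rate, steering angle and offset hold at and between the sampling instants. With a polygon, a convex quadratic cost and a polyhedral terminal set, step 2 is a quadratic program, as in [3].

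**Remark 2.** These guarantees concern position and constraints. No convergence of the heading is claimed, and the car may reverse repeatedly. The upper bounds on $r^\star$ concern all measurable inputs. They need not hold for a controller that has preview or exploits a fixed hold time.

## IV. NUMERICAL RESULTS

We use the box constraints and QCar data of [3]: $l=0.256$ m, $\bar v=1$ m/s, $\bar\omega=10$ rad/s and $\bar\varphi=0.6$ rad. The minimum turning radius is $0.374$ m. All figures below are evaluations of the formulas above; no experiments were performed.

### A. Closing the Output of [3] into a Loop

Let $0<\Delta_0<\Delta$ and $\ell=l/\sin\bar\varphi$. Join the following four pieces.

1. Follow the arc (4) from $-\bar\varphi$ to $\bar\varphi$.
2. At $\varphi=\bar\varphi$, follow a logarithmic spiral about $p_c=(0,1/\bar\kappa)$ to the start of the third piece. The distance to $p_c$ falls from $\sqrt{\ell^2+\Delta^2}$ to $\sqrt{\ell^2+\Delta_0^2}$, over the angle $\arctan(\Delta/\ell)+\arctan(\Delta_0/\ell)$.
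3. Follow (4), with $-\Delta_0$ in place of $\Delta$, from $\bar\varphi$ to $-\bar\varphi$.
4. At $\varphi=-\bar\varphi$, follow the mirror image of the spiral outward.

On the two arcs, $D$ equals $\Delta/\cos\varphi$ and $\Delta_0/\cos\varphi$. On the first spiral, $D=-\bar\kappa(p-p_c)\cdot p'>0$, and the second is symmetric. The corners can be rounded at an arbitrarily small cost in radius, because the cones $\mathcal C_r$ are open and convex.

Take $\Delta=0.35$ m, as in [3], and $\Delta_0=0.05$ m. By (8), the arcs have radii of at least $1$ and $0.49$ m/s. On the spirals, $n=0$, $|m|<3.38$ and $\|X\|>1.21$, so

$$r_{\rm loc}=\frac{\bar v\|X\|}{\sqrt{1+m^2}}>0.34\ \text{m/s}.$$

Lemma 1, which does not use Assumption 1, therefore gives a disc of radius $0.34$ m/s that enforces all three bounds. While the phase remains on the first arc, away from the corners, the linearizing law is that of [3]. This loop is not claimed to be optimal.

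### B. Tight Offsets

For the disc (3), take $f=\sin\alpha$ in (19), with

$$s=\frac{\varepsilon^2}{16}(5+3\cos\alpha),\qquad b=\frac{3\sigma\varepsilon}{64}\sin2\alpha.$$

Here $\|p\|=\frac\varepsilon4|3+e^{i\alpha}|$ lies in $[\varepsilon/2,\varepsilon]$ and changes at rate at most $\varepsilon/4$. Also $D=3\sigma\varepsilon/32$ and $|\phi'|\le l\bar\kappa$, and (21) gives $\|p'\|\le(1+\sigma)\varepsilon/4$. By (7),

$$\hat r(\gamma)\ge\frac{3}{8(1+\sigma)}\min\Big(\bar v\sigma,\ \frac{\bar\omega\varepsilon^2}{4l}\Big).\tag{22}$$

**Table I. Bounds for the QCar**

| $\varepsilon$ (m) | Lower bound (22) on $r_{\rm FL}$ (m/s) | Upper bound (16) on $r^\star$ (m/s) | Upper bound on $r^\star/r_{\rm FL}$ |
|---|---|---|---|
| 0.05 | 0.008 | 0.037 | 1.0003 |
| 0.10 | 0.028 | 0.147 | 1.0051 |
| 0.15 | 0.058 | 0.337 | 1.047 |

The last column is obtained by inserting (16) into (12). It concerns the supremum over all loops, rather than the particular loop behind (22). For an offset of 10 cm, no causal controller can exceed that supremum by more than $0.51\%$.

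## V. CONCLUSIONS

Moving the linearizing output around a closed loop lets one input disc enforce a car's speed, steering-rate and steering-angle bounds. For offsets below half the minimum turning radius, and more generally under the hypotheses of Theorem 1, loops match all causal controllers under elliptic input constraints. Under box constraints they do so up to the factor in (12). For offsets below the minimum turning radius, the optimal radius is explicit in the two fast-actuator limits and asymptotically for small offsets. It remains open whether $r^\star=r_{\rm FL}$ holds exactly for box constraints, and whether the comparison extends to offset sets that contain a center of rotation.
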